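\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Orbit}{\mathit{Orbit}}
\newcommand{\Stab}{\mathit{Stab}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\row}{\mathit{row}}
\newcommand{\del}{\tilde{\delta}}

\title{A Short Proof of the Learnability of Deterministic Bottom-up
Nominal Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Learnability of Nominal Tree Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal automata replace the finite sets of classical automata theory by
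sets that are finite up to permutations of data values.
Nakanishi, Takata and Seki showed that an Angluin-style algorithm learns the
minimum deterministic bottom-up nominal tree automaton over every data
symmetry with least supports.
In this paper, we give a short, self-contained proof of their theorem.
It rests on two observations: every counterexample visits a new orbit of
states of the target, and a chain of stabilizers embeds in a single finite
symmetric group.
The proof also gives better bounds for the same algorithm.
If the target has $n$ orbits of states, then $n$ equivalence queries suffice,
however many data values a state stores.
\end{abstract}

\section{Introduction}

Programs and structured documents carry data values from infinite domains,
which a finite automaton cannot read.
Register automata \cite{KF94} handle such values by storing and comparing
finitely many of them.
Boja\'nczyk, Klin and Lasota \cite{BKL14} recast this idea in terms of a
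group that permutes the data values.
In their nominal automata, each letter and each state depends on a finite
set of values, called its support, and there are finitely many orbits of
letters and states.

Angluin's algorithm $L^{\ast}$ \cite{An87} infers a finite automaton from
membership and equivalence queries by extending an observation table.
It was adapted to trees by Sakakibara \cite{Sa90} and to nominal word
automata over the equality symmetry by Moerman et al.\ \cite{MSSKS17}.
Nakanishi, Takata and Seki \cite{NTS22} treated deterministic bottom-up
nominal tree automata (DBNTA) over any symmetry with least supports.
Their main theorem says that the algorithm halts with the minimum DBNTA after
$O(nd\,\Omega(d!))$ extensions of the table.
Here $n$ is the number of orbits of states of that automaton, $d$ is the
largest size of the least support of a state, and $\Omega$ counts prime
factors with multiplicity.
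Their proof compares the sets of rows of successive tables up to isomorphism.
For this it needs a representation theorem for orbits, a description of
equivariant maps, an isomorphism criterion and a long non-isomorphism
calculation.

Shorter arguments are known for parts of this problem.
Van Heerdt et al.\ \cite{HKRSS20}, whose categorical framework includes tree
automata, and Urbat and Schr\"oder \cite{US20} measure progress by a
subobject and a quotient of the target, which they assume to satisfy a
finiteness condition.
Over the equality symmetry, chains of quotients are bounded by following
three parameters: the number of orbits, the sizes of supports, and the groups
of local symmetries \cite{MSSKS17,US20,AMM23}.
The same three parameters are used to count equivalence queries, most
recently in Fujinami's $O(nd)$ bound for a version of the word algorithm
\cite{Fu26}.

In this paper, we prove the theorem of Nakanishi et al.\ from the
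definitions and Lagrange's theorem.
We follow \cite{HKRSS20,US20} in measuring progress inside the target, and we
simplify the two steps that remain.
First, we encode a support and its local symmetries in one permutation group
on $d+1$ points (Lemma~\ref{lem:stab}).
No representation of orbits is then needed, nor a case distinction between a
change of support and a change of symmetry.
Second, one induction shows that every counterexample visits a new orbit of
the target (Lemmas~\ref{lem:run} and~\ref{lem:rows}).
So we never compare two conjectures, and we need neither the agreement of a
conjecture with the whole table nor the fact that a counterexample destroys
closedness or consistency.
It also follows that at most $n$ equivalence queries are asked.
To our knowledge, this encoding and this bound are new.

\section{Preliminaries}

\subsection{Nominal set}

A \emph{data symmetry} $(\D,G)$ is a countable set $\D$ with a subgroup $G$
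of $\Sym(\D)$.
A \emph{$G$-set} is a set with a right action of $G$.
For an element $y$ of a $G$-set, let
$\Orbit(y)=\{y\cdot\pi\mid\pi\in G\}$ and
$\Stab(y)=\{\pi\in G\mid y\cdot\pi=y\}$.
A $G$-set with finitely many orbits is \emph{orbit finite}.
A subset is \emph{equivariant} if it is a union of orbits, and a function $f$
is \emph{equivariant} if $f(y\cdot\pi)=f(y)\cdot\pi$ for all $y$ and $\pi$.
Tuples and subsets are acted on elementwise.

A set $C\subseteq\D$ \emph{supports} $y$ if $\Stab(y)$ contains every
$\pi\in G$ that fixes $C$ pointwise.
Equivalently, $y\cdot\pi$ depends only on the restriction of $\pi$ to $C$.
A $G$-set is \emph{nominal} if all its elements have finite supports.
Throughout, we assume that $(\D,G)$ \emph{admits least supports}: each
element $y$ of a nominal set has a least finite support $\supp(y)$.
The \emph{dimension} of an orbit finite nominal set is the maximum of
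$|\supp(y)|$ over its elements.

Two facts follow from the definitions.
Since $C$ supports $y$ exactly when $\pi(C)$ supports $y\cdot\pi$, we have
$\supp(y\cdot\pi)=\pi(\supp(y))$. In particular,
\begin{equation}\label{eq:onto}
  \text{every $\pi\in\Stab(y)$ maps $\supp(y)$ onto itself.}
\end{equation}
If $\Stab(y)\subseteq\Stab(z)$, then every support of $y$ supports $z$.
Thus
\begin{equation}\label{eq:anti}
  \Stab(y)\subseteq\Stab(z)\quad\text{implies}\quad
  \supp(z)\subseteq\supp(y).
\end{equation}
This applies to $z=f(y)$ for equivariant $f$.
Hence an equivariant image of an orbit finite nominal set is nominal, and
neither the number of orbits nor the dimension increases.

Let $\ell(N)$ be the largest $r$ for which the symmetric group on $N$ points
has a chain of subgroups $H_0\subsetneq\dots\subsetneq H_r$.

\begin{lemma}\label{lem:stab}
Let $y_0,\dots,y_r$ be elements of nominal sets with $|\supp(y_0)|\le d$ and
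$\Stab(y_0)\subsetneq\dots\subsetneq\Stab(y_r)$.
Then $r\le\ell(d+1)$.
\end{lemma}

\begin{proof}
Pad $\supp(y_0)$ with points outside $\D$ to a set $W$ of size $d+1$, and let
$\ast$ be one of the added points.
By \eqref{eq:anti}, $\supp(y_0)\supseteq\dots\supseteq\supp(y_r)$. Put
\[
  H_j=\{\sigma\in\Sym(W)\mid
  \text{$\sigma$ agrees on $\supp(y_j)$ with some $\pi\in\Stab(y_j)$}\}.
\]
By \eqref{eq:onto}, $H_j$ is a group that preserves $\supp(y_j)$.
As the stabilizers grow and the supports shrink,
$H_0\subseteq\dots\subseteq H_r$.
These inclusions are strict because $H_j$ determines $\Stab(y_j)$.
Indeed, $H_j$ contains all permutations of $W\setminus\supp(y_j)$, so
$\supp(y_j)$ is the complement of the $H_j$-orbit of $\ast$; and $\pi\in G$
fixes $y_j$ if and only if it agrees on $\supp(y_j)$ with a member of $H_j$.
\qed
\end{proof}

The next lemma passes from elements to sets.
The alternative in its proof, between two orbits and one, also occurs in
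\cite{MSSKS17}.

\begin{lemma}\label{lem:chain}
Let $X_0$ be a non-empty nominal set with at most $n$ orbits and dimension at
most $d$.
If $X_0\to X_1\to\dots\to X_r$ are equivariant surjections, none of them
injective, then $r\le n-1+n\,\ell(d+1)$.
\end{lemma}

\begin{proof}
Choose $z_1,\dots,z_n$ meeting every orbit of $X_0$, and follow their images
along the chain.
The images meet every orbit of each $X_j$, and their stabilizers can only
grow.
At most $n-1$ of the maps reduce the number of orbits.
Any other map $f$ keeps different orbits apart, so it identifies two points
$y\ne y\cdot\pi$ of one orbit.
By equivariance, we may take $y$ to be the image of some $z_i$.
Then $\pi$ fixes $f(y)$ but not $y$.
By Lemma~\ref{lem:stab}, this happens at most $\ell(d+1)$ times for each $i$.
\qed
\end{proof}

\begin{remark}
The chain condition of \cite[Lemma~3]{NTS22} also allows surjections defined
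on a proper equivariant subset.
Such a map reduces the number of orbits.
So the same proof, following each $z_i$ while its image is defined, bounds
those chains by $n+n\,\ell(d+1)$.
We will not need this.
\end{remark}

\subsection{Data tree}

Fix $m\in\N$ and an \emph{alphabet} $A$, that is, a non-empty orbit finite
nominal set.
The set $\Tree_m(A)$ of \emph{trees} consists of the finite terms
$a(t_1,\dots,t_k)$, where $a\in A$, $0\le k\le m$ and the $t_i$ are trees.
We identify the leaf $a()$ with $a$.
The \emph{subtrees} of $a(t_1,\dots,t_k)$ are the tree itself and the
subtrees of the $t_i$.
A \emph{context} $c$ is a tree in which exactly one leaf carries a new symbol
$x$ instead of a letter, and $c[t]$ is the result of substituting a tree or
context $t$ for $x$.
The group acts on all labels at once and fixes $x$.
Trees and contexts thus form nominal sets, and
$c[t]\cdot\pi=(c\cdot\pi)[t\cdot\pi]$.

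\section{Deterministic bottom-up nominal tree automata}

An \emph{automaton} $\A=(Q,F,\delta)$ consists of a nominal set $Q$ of
states, an equivariant subset $F\subseteq Q$, and equivariant functions
$\delta_k:A\times Q^k\to Q$ for $0\le k\le m$.
It is a \emph{DBNTA} if $Q$ is orbit finite.
The recursion
\[
  \delta(a(t_1,\dots,t_k))=\delta_k(a,\delta(t_1),\dots,\delta(t_k))
\]
defines an equivariant function $\delta:\Tree_m(A)\to Q$, and $\A$
\emph{recognizes} the equivariant set $L(\A)=\delta^{-1}(F)$.
We call $\A$ \emph{reachable} if $\delta$ is onto.
Restricting $Q$ to the image of $\delta$ makes any automaton reachable
without changing its language.
A \emph{homomorphism} is an equivariant function between state sets that
commutes with the transitions and preserves both acceptance and rejection.
A bijective homomorphism is an \emph{isomorphism}.

\section{Myhill-Nerode theorem}

This section recalls the classical construction in its nominal form
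\cite{BKL14,NTS22}.
Let $L\subseteq\Tree_m(A)$ be equivariant.
Write $u\approx_L v$ if $c[u]\in L\Leftrightarrow c[v]\in L$ for every
context $c$, and let $[t]$ be the class of $t$.
The action preserves $\approx_L$, since $c[u\cdot\pi]\in L$ if and only if
$(c\cdot\pi^{-1})[u]\in L$.
Since contexts compose, replacing one $t_i$ by an equivalent tree does not
change $[a(t_1,\dots,t_k)]$.
Hence $Q_L=\Tree_m(A)/{\approx_L}$ is a nominal set under
$[t]\cdot\pi=[t\cdot\pi]$, and
\[
  F_L=\{[t]\mid t\in L\},\qquad
  \delta_{L,k}(a,[t_1],\dots,[t_k])=[a(t_1,\dots,t_k)]
\]
define an automaton $\A_L$.
It satisfies $\delta_L(t)=[t]$, so it is reachable and recognizes $L$.
It is the \emph{minimum} automaton for $L$ in the following sense.

\begin{lemma}\label{lem:image}
If $\A=(Q,F,\delta)$ is reachable and recognizes $L$, then
$\varphi(\delta(t))=[t]$ defines a surjective homomorphism from $\A$ to
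$\A_L$.
\end{lemma}

\begin{proof}
If $\delta(u)=\delta(v)$, then $\delta(c[u])=\delta(c[v])$ for all $c$, and
so $[u]=[v]$.
Thus $\varphi$ is well defined, and it is clearly onto.
Both $t\mapsto\delta(t)$ and $t\mapsto[t]$ are equivariant, turn the forming
of trees into transitions, and yield an accepting state exactly for $t\in L$.
Hence $\varphi$ is a homomorphism.
\qed
\end{proof}

\begin{theorem}\label{thm:MN}
An equivariant set $L$ of trees is the language of a DBNTA if and only if
$Q_L$ is orbit finite.
\end{theorem}

\begin{proof}
If $Q_L$ is orbit finite, take $\A_L$.
For the converse, apply Lemma~\ref{lem:image} to the reachable part of the
given DBNTA.
\qed
\end{proof}

\section{Observation table}

From now on, $U$ is the unknown language of a DBNTA, and $[t]$ is the class
of $t$ under $\approx_U$.
By Theorem~\ref{thm:MN}, $Q_U$ is orbit finite.
Let $n$ be its number of orbits and $d$ its dimension.

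\begin{definition}
An \emph{observation table} $(\S,\E)$ consists of equivariant orbit finite
sets $\S$ of trees and $\E$ of contexts, where $\S$ is closed under subtrees,
$A\subseteq\S$ and $x\in\E$.
For every tree $t$, put
\[
  \row_\E(t)=\{e\in\E\mid e[t]\in U\}.
\]
\end{definition}

We drop the subscript when $\E$ is fixed.
Let $\Step(\S)$ be the set of contexts in which one child of the root is $x$
and the other children belong to $\S$, and let
$\Next(\S)=\{h[s]\mid h\in\Step(\S),\ s\in\S\}\setminus\S$.
The learner knows $\row(t)$ only for $t\in\S\cup\Next(\S)$, but our analysis
uses it for all trees.

The function $\row$ is equivariant because $U$ and $\E$ are.
Moreover, \emph{$\row(t)$ depends only on $[t]$}, so we may also regard
$\row$ as an equivariant function on $Q_U$.
A table therefore gives an equivariant subset and an equivariant image of
$Q_U$:
\[
  [\S]=\{[s]\mid s\in\S\},\qquad
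  \row_\E(Q_U)=\{\row_\E(t)\mid t\in\Tree_m(A)\}.
\]
The first does not depend on $\E$, and the second does not depend on $\S$.

The table is \emph{closed} if $\row(\Next(\S))\subseteq\row(\S)$.
It is \emph{consistent} if $\row(s_1)=\row(s_2)$ implies
$\row(h[s_1])=\row(h[s_2])$ for all $s_1,s_2\in\S$ and $h\in\Step(\S)$.
A closed and consistent table defines a DBNTA $\A(\S,\E)$.
Its state set is $\row(\S)$, a row is accepting if it contains $x$, and
\[
  \del_k(a,\row(s_1),\dots,\row(s_k))=\row(a(s_1,\dots,s_k))
  \qquad(s_1,\dots,s_k\in\S).
\]
The right-hand side is a state by closedness and $A\subseteq\S$.
It is independent of the choice of the $s_i$ by consistency, applied to one
argument at a time.
All components are equivariant since $\row$ is.

The next lemma is the usual induction over the trees of $\S$
\cite{An87,Sa90}.
The point is that it applies to any tree whose run in the target stays inside
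$[\S]$.

\begin{lemma}\label{lem:run}
Let $(\S,\E)$ be closed and consistent, and suppose that $[u]\in[\S]$ for
every subtree $u$ of $t$.
Then $\del(t)=\row(t)$, and $\A(\S,\E)$ accepts $t$ if and only if $t\in U$.
\end{lemma}

\begin{proof}
Write $t=a(t_1,\dots,t_k)$ with $k\ge0$, and choose $s_i\in\S$ with
$[s_i]=[t_i]$.
By induction, $\del(t_i)=\row(t_i)=\row(s_i)$.
Since $[a(s_1,\dots,s_k)]=[t]$, we get
$\del(t)=\row(a(s_1,\dots,s_k))=\row(t)$.
This row contains $x$ if and only if $t\in U$.
\qed
\end{proof}

\section{Learning algorithm}

Algorithm~\ref{alg:learn} is the algorithm of \cite{NTS22} in our notation.
A \emph{membership query} asks whether a tree belongs to $U$.
An \emph{equivalence query} submits a DBNTA $\A$; the teacher either confirms
$L(\A)=U$ or returns a \emph{counterexample}, a tree on which the two
languages differ.
An \emph{extension} is an execution of line~\ref{ln:col}, \ref{ln:row}
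or~\ref{ln:cex}, after which the new entries are filled in by membership
queries.
Each extension again yields an observation table.

\begin{algorithm}[t]
\caption{The learner of Nakanishi, Takata and Seki}
\label{alg:learn}
\begin{algorithmic}[1]
\State $\S:=A$; $\E:=\{x\}$; fill in the table
\Repeat
  \While{$(\S,\E)$ fails to be closed and consistent}
    \If{$\row(s_1)=\row(s_2)$ and
        $e\in\row(h[s_1])\setminus\row(h[s_2])$ for some $s_1,s_2\in\S$,
        $h\in\Step(\S)$, $e\in\E$}
      \State $\E:=\E\cup\Orbit(e[h])$\label{ln:col}
    \EndIf
    \If{$\row(s')\notin\row(\S)$ for some $s'\in\Next(\S)$}
      \State $\S:=\S\cup\Orbit(s')$\label{ln:row}
    \EndIf
  \EndWhile
  \State ask an equivalence query with $\A:=\A(\S,\E)$
  \If{the answer is a counterexample $t$}
    \State add the orbits of all subtrees of $t$ to $\S$\label{ln:cex}
  \EndIf
\Until{the teacher confirms $\A$}
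\State \Return $\A$
\end{algorithmic}
\end{algorithm}

To carry out a single line by finite means, \cite{NTS22} uses that products
of orbit finite nominal sets are orbit finite, as they are for the equality
and total order symmetries.
In that case $\Step(\S)$ and $R=\S\cup\Next(\S)$ are orbit finite, being
finite unions of equivariant images of sets $A\times\S^k$.
One membership query for each orbit of $\E\times R$ fills in the table.
The orbits of $R\times R$ on which rows differ are then found by projecting
from $\E\times R\times R$.
The two tests inspect the finitely many orbits of
$\S^2\times\Step(\S)\times\E$ and $\Next(\S)\times\S$, and a conjecture is
specified by one transition for each orbit of $A\times\S^k$.
The Appendix shows that least supports alone do not give this finiteness, for
this or any other deterministic learner.
The results below count extensions and equivalence queries, and make no
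assumption on products.

\paragraph*{Correctness}
The algorithm returns only an automaton that the teacher has confirmed.
It remains to show that it halts and that its output is minimum.
Each kind of extension makes its own kind of progress.

\begin{lemma}\label{lem:rows}
Every execution of line~\ref{ln:row} or~\ref{ln:cex} adds an orbit to $[\S]$.
\end{lemma}

\begin{proof}
In line~\ref{ln:row}, $\row(s')\notin\row(\S)$ implies $[s']\notin[\S]$.
In line~\ref{ln:cex}, the conjecture is wrong on $t$, so by
Lemma~\ref{lem:run} some subtree $u$ of $t$ has $[u]\notin[\S]$.
\qed
\end{proof}

\begin{lemma}\label{lem:cols}
If line~\ref{ln:col} extends $\E$ to $\E'$, then intersection with $\E$ is an
equivariant surjection $\row_{\E'}(Q_U)\to\row_\E(Q_U)$ that is not
injective.
\end{lemma}

\begin{proof}
The map sends $\row_{\E'}(t)$ to $\row_\E(t)$, so it is equivariant and onto.
It identifies $\row_{\E'}(s_1)$ and $\row_{\E'}(s_2)$, of which only the
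first contains $e[h]$.
\qed
\end{proof}

\paragraph*{Termination and minimality}
We can now prove the main theorem.
The argument for minimality is the one used in \cite{HKRSS20}.

\begin{theorem}\label{thm:main}
Over any data symmetry that admits least supports, every run of
Algorithm~\ref{alg:learn} halts and returns an automaton isomorphic to the
minimum DBNTA $\A_U$.
It asks at most $n$ equivalence queries and makes at most
$2(n-1)+n\,\ell(d+1)$ extensions.
\end{theorem}

\begin{proof}
The set $[\S]\subseteq Q_U$ is non-empty from the start.
By Lemma~\ref{lem:rows}, lines \ref{ln:row} and~\ref{ln:cex} are executed at
most $n-1$ times in total.
In particular, at most $n-1$ equivalence queries fail.

Let $\E_0,\dots,\E_r$ be the successive values of $\E$ up to any point of the
run.
Lemma~\ref{lem:cols} gives non-injective equivariant surjections
\[
  \row_{\E_r}(Q_U)\to\dots\to\row_{\E_1}(Q_U)\to\row_{\E_0}(Q_U).
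\]
The first set is an equivariant image of $Q_U$, so
$r\le n-1+n\,\ell(d+1)$ by Lemma~\ref{lem:chain}.
This proves the bound on extensions.
Every pass of the inner loop makes an extension, and so does every failed
equivalence query. Hence the run halts.

The output recognizes $U$.
Since $\S$ is closed under subtrees, Lemma~\ref{lem:run} gives
$\del(s)=\row(s)$ for all $s\in\S$.
So the output is reachable, and by Lemma~\ref{lem:image},
$\row(s)\mapsto[s]$ is a homomorphism onto $\A_U$.
It is injective because $[s]$ determines $\row(s)$.
\qed
\end{proof}

\paragraph*{Running time analysis}
By Lagrange's theorem, each strict step in a chain of subgroups adds at least
one prime factor to the order.
Thus $\ell(d+1)\le\Omega((d+1)!)\le\Omega(d!)+d$, and
Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Let $d!=p_1^{j_1}\cdots p_k^{j_k}$ be the prime factorization.
Algorithm~\ref{alg:learn} makes fewer than $n(d+2+j_1+\dots+j_k)$ extensions.
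\end{corollary}

This implies the bound $O(nd(j_1+\dots+j_k))$ of \cite[Theorem~4]{NTS22},
which for $d\le1$ must be read as $O(n)$.
One may also use Babai's theorem that $\ell(N)\le2N-3$ for $N\ge2$
\cite{Ba86}, as is done in \cite{AMM23}.
Theorem~\ref{thm:main} then gives fewer than $2n(d+1)$ extensions.

\section{Example}

Take the equality symmetry $(\N,\Sym(\N))$, $A=\N$ and $m=1$.
Write $a^k$ for the path with $k$ nodes labelled $a$, and let
$U=\{a,\,a^4\mid a\in\N\}$.
The $n=5$ orbits of $Q_U$ are represented by the trees in
Table~\ref{tab:ex}.

The initial table is consistent but not closed.
Suppose that the learner adds $\Orbit(2(1))$ to $\S$.
The table is now closed and consistent, with $\row(\S)=\{\emptyset,\{x\}\}$,
and the conjecture accepts just the leaves.
The teacher returns some $a^4$.
Adding the orbits of its subtrees leaves $\row(\S)$ unchanged.
So $\row(\S)$ need not grow with $\S$, contrary to the statement of
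\cite[Lemma~10]{NTS22}.
The set $[\S]$, however, grows from two orbits to all five.

By Lemma~\ref{lem:rows}, only columns can be added from now on, and the next
conjecture will be correct.
The pairs $(1^3,2^3)$, $(1^2,2^2)$ and $(1,2)$ violate consistency in turn,
each with $h=1(x)$.
They produce the last three columns of Table~\ref{tab:ex}, and the run ends
with its second equivalence query.

\begin{table}
\centering
\caption{The final rows of $\S$, where $b\ne a$.
An entry $a=c$ stands for $1$ if the equation holds and for $0$ otherwise.}
\label{tab:ex}
$\begin{array}{c|c@{\quad}c@{\quad}c@{\quad}c}
       & x & c(x) & c(c(x)) & c(c(c(x)))\\ \hline
  a    & 1 & 0    & 0       & a=c\\
  a^2  & 0 & 0    & a=c     & 0\\
  a^3  & 0 & a=c  & 0       & 0\\
  a^4  & 1 & 0    & 0       & 0\\
  b(a) & 0 & 0    & 0       & 0
\end{array}$
\end{table}

\section{Conclusion}

We proved the learning theorem of Nakanishi, Takata and Seki by two
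independent counts.
Additions of rows are bounded by the number of orbits of the target.
Additions of columns are bounded by that number and the length of subgroup
chains in one finite symmetric group.
Least supports are needed only for the second count, through
Lemma~\ref{lem:stab}.

The bound of $n$ equivalence queries relies on adding counterexamples to the
rows.
We have not considered variants that add them to the columns, or tried to
reduce the number of membership queries.

\appendix
\section*{Appendix}

The following proposition is not used in the proof of
Theorem~\ref{thm:main}.
It explains why a theorem that assumes only least supports counts extensions
rather than individual membership queries.

\begin{proposition}
There are a data symmetry that admits least supports and an alphabet over
which no deterministic learner identifies every DBNTA language with finitely
many membership and equivalence queries.
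\end{proposition}

\begin{proof}
Let $\D$ be the Fra\"iss\'e limit \cite[Sect.~7.1]{Ho93} of the finite
complete graphs with edges coloured by $\N$, and let $G$ be its automorphism
group.
Thus $\D$ is countable, every finite coloured extension of a finite subset is
realized in $\D$, and every colour-preserving bijection between finite
subsets extends to a member of $G$.

For least supports, it suffices to show that if finite sets $B$ and $C$
support $y$, then so does $K=B\cap C$.
Let $\pi\in G$ fix $K$ pointwise, and put $Z=B\cup\pi(B)$.
An automorphism that fixes $B$ pointwise and moves $C\setminus K$ outside $Z$
carries $C$ to a support $C'$ of $y$ with $C'\cap Z=K$.
Next take an automorphism that fixes $C'$ pointwise and moves $B\setminus K$
to vertices outside $Z$ whose edges to $Z\setminus K$ all have colour $0$.
It carries $B$ to a support $B'$ of $y$.
The map that is $\pi$ on $B$ and the identity on $B'$ is injective and
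preserves colours, so it extends to some $\rho\in G$.
Hence $y\cdot\pi=y\cdot\rho=y$.

Now take the single orbit $A=\D$ and $m=1$.
For $M\subseteq\N$, let $U_M$ consist of the trees $a(b)$ such that $a\ne b$
and the colour of $\{a,b\}$ lies in $M$.
A DBNTA with states $\D\cup\{\mathit{accept},\mathit{reject}\}$ recognizes
$U_M$ by storing the leaf and testing the next letter.
There are uncountably many such languages.
But the output of a deterministic learner is determined by a finite sequence
of answers from a countable set, so it has only countably many possible
outputs.
\qed
\end{proof}

\end{document}
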